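# THE COST OF MATCHING THE BEST COMBINATION OF PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ preconditioners are available for a symmetric positive definite system $Ax=b$, and that some positive combination of them leaves at most $m$ distinct eigenvalues. If the weights are known, the conjugate gradient method terminates in $m$ steps. We ask how many products with $A$ are needed if they are not. For fixed $k$ the worst-case answer, in exact arithmetic, is of order $m^k$, provided that the dimension and the rank of every nontrivial combination are large enough. The lower bound holds for every such set of preconditioners, even for randomized algorithms that know them explicitly and only have to reduce the energy norm of the error by a fixed fraction. It places no restriction on the condition number. For deterministic algorithms that also access the preconditioners only through products, a gap persists under moderate conditioning: in high dimension, with $O(\log q)$ preconditioners and condition numbers $O(q^2)$, one combination may terminate in $O(\log^6q)$ steps while the algorithm fails to halve the error in $q$ steps.

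**Key words.** conjugate gradients, multiple preconditioners, eigenvalue clustering, matrix-vector products, lower bounds

**AMS subject classifications.** 65F10, 65F08, 68Q17

## 1. Introduction.

A preconditioner can help the conjugate gradient method [13] by reducing the condition number or by clustering the spectrum. The cleanest form of the second effect is finite termination: if the preconditioned matrix has $m$ distinct eigenvalues, then the preconditioned method (PCG) solves a symmetric positive definite (SPD) system $Ax=b$ in $m$ steps, however far apart those eigenvalues lie.

The multipreconditioned conjugate gradient method (MPCG) of Bridson and Greif [5] is meant for problems that come with $k$ preconditioners and no obvious way to weight them. It applies all of them to each residual and lets energy minimization choose the weights, at the price of $k$ products with $A$ per iteration. Its iterates are optimal in the space that it has built. This suggests a question. *What does it cost to be as good as PCG with the best fixed weights?* Matching $m$ steps of PCG with the best single preconditioner takes at most $km$ products, and one might hope for a similar overhead here.

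We show that the cost grows like $m^k$. Let $m\ge3$, and set

$$\ell=\left\lfloor\frac{m-1}{2}\right\rfloor,\qquad L=\binom{\ell+k}{k}\ \ge\ \frac{(m/2)^k}{k!}. \tag{1.1}$$

Assume that the dimension is at least $mL$ and that every nontrivial combination of the preconditioners has rank at least $(k+2)L$. Then no algorithm using fewer than $L$ products can guarantee any fixed reduction of the error, even if it is promised that some combination leaves only $m$ distinct eigenvalues (Theorem 3.5). On the other hand,

$$\min\left\{\binom{m+k}{k}-1,\ \ (m+k+1)L+m\right\} \tag{1.2}$$

products suffice, with probability one, to solve such a system exactly. The cost is thus determined up to a constant factor for fixed $k$, and up to a factor $O(m+k)$ in general. It is quadratic in $m$ for two preconditioners and exponential when $k=m$. The hard systems in this result may be very ill conditioned. A second lower bound (Theorem 4.3) controls the condition number. It has a smaller exponent, and applies to deterministic algorithms that treat the preconditioners as black boxes.

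Several descendants of MPCG have been proposed. Spillane [20] decides adaptively when to use multiple directions in domain decomposition. Greif, Rees, and Szyld [12] derive a complete multipreconditioned GMRES method, whose search space contains the Krylov spaces of all fixed combinations but grows like $k^m$, and a selective variant with linear growth. For shift-and-invert preconditioners, Bakhos et al. [1] show that the complete space itself grows linearly. Our result implies that no selection rule with linear growth keeps up with all fixed combinations in general.

Choosing weights to minimize the *condition number* is a semidefinite program. Jambulapati et al. [14] and Gao et al. [11] give efficient algorithms for structured families of preconditioners. The condition number can be a poor guide to the actual behavior of PCG, as Carson, Liesen, and Strakoš [6] emphasize. The bounds below measure the cost of going beyond it.

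Lower bounds on the number of matrix-vector products go back to Nemirovsky and Yudin [17]. For randomized algorithms see Braverman et al. [4], Chewi et al. [7], Dereziński, Epperly, and Meyer [9], and Shamir [19]; the last two papers obtain the optimal order $\sqrt\kappa\log(1/\varepsilon)$ for SPD systems. We borrow from this literature the resisting oracle and the use of a randomly rotated matrix. Those bounds concern a single matrix, for which $m$ distinct eigenvalues mean at most $m$ products. We are not aware of an earlier lower bound that is superlinear in $m$ for the problem considered here.

Section 2 contains the upper bounds. Section 3, the core of the paper, proves the lower bound, and section 4 treats moderately conditioned problems. Examples are given in section 5 and conclusions in section 6.

We write $N_1,\dots,N_k$ for the $n\times n$ preconditioning operators, which are denoted by $M_s^{-1}$ in [5]. They are symmetric positive semidefinite with a positive definite sum, so subdomain solves are allowed. For $\alpha\in\mathbb R^k$ let $N_\alpha=\sum_s\alpha_sN_s$, and for $\alpha>0$ (componentwise) let $M_\alpha=N_\alpha^{-1}$. The problem class is

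$$\mathcal C_m=\{A\text{ SPD}:\ N_\alpha A\text{ has at most $m$ distinct eigenvalues for some }\alpha>0\}.$$

In sections 2 and 3 an *algorithm* is given $b$, $m$, and the $N_s$. It chooses vectors $v_1,v_2,\dots$, receives the answers $y_i=Av_i$, and returns a vector $x$. Each choice is an arbitrary Borel function of the previous answers and of a random seed. Arithmetic is exact, and only products with $A$ are counted. The initial guess is zero, and $x_*=A^{-1}b$.

## 2. Matching all combinations at once.

The Krylov vectors of PCG are polynomials in the weights:

$$(N_\alpha A)^{i-1}N_\alpha b=\sum_{|\gamma|=i}\alpha^\gamma z_\gamma ,$$

where $\gamma$ is a multi-index with $k$ components, $z_{e_s}=N_sb$, and

$$z_\gamma=\sum_{s:\,\gamma_s>0}N_sAz_{\gamma-e_s}. \tag{2.1}$$

Such coefficients are familiar as multiparameter moments in model reduction; see Daniel et al. [8] and Li, Bai, and Su [16]. Let $Z_i$ be the matrix with columns $z_\gamma$, $|\gamma|=i$. Using it in place of the block of preconditioned residuals in MPCG gives

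$$\begin{aligned}P_i&=Z_i-\sum_{j<i}P_j(P_j^TAP_j)^\dagger P_j^TAZ_i,\\ x_i&=x_{i-1}+P_i(P_i^TAP_i)^\dagger P_i^Tb .\end{aligned}$$

**PROPOSITION 2.1.** *The iterate $x_m$ costs at most $\binom{m+k}{k}-1$ products. For every $\alpha>0$, the energy norm of its error is at most that of the $m$th PCG iterate with $N_\alpha$. In particular, $x_m=x_*$ if $A\in\mathcal C_m$.*

*Proof.* Only the products $Az_\gamma$ with $1\le|\gamma|\le m$ are needed. The blocks $P_i$ are mutually $A$-conjugate, so $x_m$ minimizes the error over the span of these $z_\gamma$. That span contains the $m$th Krylov space for every $\alpha$. ∎

When $k$ is large it is cheaper to identify the weights first, since symmetry lets us stop the recurrence halfway. We use the following dimension count [3], here and in section 3: the union of a semialgebraic family of sets of codimension at least $c$, depending on fewer than $c$ real parameters, has measure zero.

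**PROPOSITION 2.2.** *There is a randomized algorithm that uses at most $(m+k+1)L+m$ products and returns $x_*$ with probability one for every $A\in\mathcal C_m$.*

*Proof.* Draw $t=m+k+1$ independent standard Gaussian vectors $g_1,\dots,g_t$. For each of them run (2.1) from $z_0=g_j$, multiplying the $L$ vectors with $|\gamma|\le\ell$ by $A$. This gives $(N_\alpha A)^ig_j$ for all $\alpha$ and all $i\le\ell+1$. The matrix $N_\alpha A$ is self-adjoint in the $M_\alpha$ inner product, and $m\le2\ell+2$. We can therefore form the equations

$$g_j^TM_\alpha\,p(N_\alpha A)\,g_j=0,\qquad j=1,\dots,t,$$

whose unknowns are $\alpha>0$ and a monic polynomial $p$ of degree $m$. They have a solution because $A\in\mathcal C_m$.

If $p(N_\alpha A)\ne0$, then $M_\alpha p(N_\alpha A)$ is a nonzero symmetric matrix, and the tuples $(g_1,\dots,g_t)$ satisfying the equations have codimension at least $t$. The pair $(\alpha,p)$ has $t-1$ parameters. Almost surely, then, every solution satisfies $p(N_\alpha A)=0$. Take any solution and run $m$ steps of PCG with $N_\alpha$. ∎

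This procedure solves a polynomial system and is not meant to be practical. It shows that the $m/2$ in (1.1) is intrinsic.

## 3. The lower bound.

We will choose $\alpha$ and the eigenvectors at random and let one of the $m$ eigenvalues tend to zero. To notice this, an algorithm must follow about $m/2$ consecutive Krylov steps of $N_\alpha A$. Until it has done so, it cannot determine $\alpha$ exactly, and following those steps for a set of weights of positive measure takes $L$ products. These claims depend on each other and are proved by a joint induction. Throughout this section $m\ge3$, so that $\ell\ge1$ and $2\ell\le m-1$.

### 3.1. Counting Krylov chains.

Let $v_1,v_2,\dots$ be linearly independent, and put $\mathcal V_j=\operatorname{span}\{v_1,\dots,v_j\}$, with $\mathcal V_0=\{0\}$. Call the answer $y_j$ *fresh* if $N_1y_j,\dots,N_ky_j$ are linearly independent modulo

$$\mathcal W_j=\mathcal V_j+\operatorname{span}\{N_sy_h:\ h<j,\ 1\le s\le k\}.$$

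After $i$ products the algorithm knows the maps $T_s:\mathcal V_i\to\mathbb R^n$ defined by $T_sv_j=N_sy_j$. Let $T_\alpha=\sum_s\alpha_sT_s$. Given the next query $v_{i+1}$, call $\alpha$ *exposed* if there is a vector $u\ne0$ such that

$$u,\ T_\alpha u,\ \dots,\ T_\alpha^{\ell-1}u\in\mathcal V_i,\qquad T_\alpha^\ell u\in\mathcal V_{i+1}. \tag{3.1}$$

The vector $u$ may depend on $\alpha$.

**LEMMA 3.1.** *If $y_1,\dots,y_i$ are fresh and $i+1<L$, then the exposed weights lie in the zero set of a nonzero polynomial.*

*Proof.* For $u_1,\dots,u_k\in\mathcal V_i$ and $1\le j\le i+1$ we have

$$\sum_sT_su_s\in\mathcal V_j\quad\Longrightarrow\quad u_1,\dots,u_k\in\mathcal V_{j-1}. \tag{3.2}$$

Indeed, if $v_h$ is the last basis vector occurring in any $u_s$ and $h\ge j$, then the relation on the left contradicts the freshness of $y_h$. Taking $j=1$ shows that the sum $\sum_sT_su_s$ determines the $u_s$.

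Define

$$\mathcal D_0=\mathcal V_{i+1},\qquad \mathcal D_{r+1}=\mathcal V_{i+1}\cap\sum_sT_s(\mathcal D_r\cap\mathcal V_i).$$

By induction these spaces decrease, so they stabilize at some $\mathcal D$. If $\mathcal D\ne\{0\}$, take the least $j$ with $\mathcal D\cap\mathcal V_j\ne\{0\}$. By (3.2), every vector in that intersection equals $\sum_sT_su_s$ with $u_s\in\mathcal D\cap\mathcal V_{j-1}=\{0\}$, a contradiction. Hence the dimensions of the quotients $\mathcal G_r=\mathcal D_r/\mathcal D_{r+1}$ add up to $i+1$.

The rule $\sum_sT_su_s\mapsto\sum_se_s\otimes u_s$ maps $\mathcal D_{r+1}$ into $\mathbb R^k\otimes\mathcal D_r$ for every $r$. It therefore induces linear maps $\mathcal G_{r+1}\to\mathbb R^k\otimes\mathcal G_r$, and by iteration

$$\partial^j:\mathcal G_{r+j}\to(\mathbb R^k)^{\otimes j}\otimes\mathcal G_r .$$

If $u\in\mathcal D_r$ satisfies (3.1), then for $0\le j\le\ell$ we have $T_\alpha^ju\in\mathcal D_{r+j}$ and

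$$\partial^j[T_\alpha^ju]=\alpha^{\otimes j}\otimes[u]. \tag{3.3}$$

Fix coordinates on each $\mathcal G_r$. For each exposed $\alpha$ there are an index $r$ and a coordinate $\phi$ on $\mathcal G_r$ such that $u\in\mathcal D_r$ and $\phi([u])\ne0$. Suppose that the lemma is false. Since there are finitely many pairs $(r,\phi)$, one pair serves a set $\Omega$ of weights on which no nonzero polynomial vanishes identically. The tensors $\alpha^{\otimes j}$, $\alpha\in\Omega$, then span all symmetric tensors of order $j$. By (3.3) they lie in the range of $(I\otimes\phi)\partial^j$. Thus

$$i+1\ \ge\ \sum_{j=0}^\ell\dim\mathcal G_{r+j}\ \ge\ \sum_{j=0}^\ell\binom{j+k-1}{k-1}=L,$$

contrary to the hypothesis. ∎

### 3.2. Free subspaces.

Let $T$ be diagonalizable with $m$ distinct eigenvalues $\lambda_p$ and spectral projectors $E_p$. We organize the queries into chains, as in the Kronecker form of a matrix pencil [10]. Call a subspace $\mathcal V$ *free for $T$* if it has a basis

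$$\{T^jg_t:\ 1\le t\le d,\ 0\le j<\ell_t\},\qquad 1\le\ell_t\le\ell,$$

such that $E_pg_1,\dots,E_pg_d$ are linearly independent for every $p$. Since a Vandermonde matrix is invertible, the last condition says that all $md$ vectors $T^jg_t$ with $0\le j<m$ are independent. The zero subspace is free.

**LEMMA 3.2.** *Let $\mathcal V$ be free for $T$, let $v\notin\mathcal V$, and put $\mathcal V'=\mathcal V+\operatorname{span}\{v\}$. Then $\mathcal V'$ is free in each of the following cases:*

(a) *$v\in\mathcal V+T\mathcal V$, and no $u\ne0$ satisfies $u,\dots,T^{\ell-1}u\in\mathcal V$ and $T^\ell u\in\mathcal V'$;*

(b) *$E_pv\notin E_p\mathcal V$ for every $p$.*

*Proof.* In case (b), append $v$ as a chain of length one.

In case (a), write $v\equiv\sum_tc_tT^{\ell_t}g_t$ modulo $\mathcal V$. Renumber so that $c_1\ne0$ and $\ell_1\le\ell_t$ whenever $c_t\ne0$. Replace $g_1$ by

$$g=\sum_{t:\,c_t\ne0}c_tT^{\ell_t-\ell_1}g_t .$$

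The independence condition is preserved, because $E_pg$ is $c_1E_pg_1$ plus a combination of the other $E_pg_t$. We have $T^jg\in\mathcal V$ for $j<\ell_1$ and $T^{\ell_1}g\in\mathcal V'$, so the hypothesis gives $\ell_1<\ell$. Lengthening this chain by one yields $\dim\mathcal V+1$ independent vectors in $\mathcal V'$, which form the required basis. ∎

The next lemma says that, to first order, a prescribed spectrum does not constrain the answers on a free subspace. Its first step is the transversality argument behind the strong spectral property of Barrett et al. [2]. For a matrix $V$ of full column rank, let

$$\mathcal Y(V)=\{BV:\ B=B^T\}=\{Y:\ V^TY=Y^TV\}.$$

**LEMMA 3.3.** *Let $S$ be symmetric with $m$ distinct eigenvalues, and let the range of $V$ be free for $S$. Then $K\mapsto(KS-SK)V$ maps the skew-symmetric matrices onto $\mathcal Y(V)$.*

*Proof.* A linear functional on $\mathcal Y(V)$ has the form $BV\mapsto\operatorname{tr}(ZB)$, where $Z$ is symmetric and $\operatorname{tr}(ZB)=0$ whenever $BV=0$. In particular,

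$$w^TZw'=0\quad\text{if}\quad V^Tw=V^Tw'=0. \tag{3.4}$$

Suppose that the functional annihilates the range of our map. Then $\operatorname{tr}(K(SZ-ZS))=0$ for all skew-symmetric $K$, so $Z$ commutes with $S$. We must show that $Z=0$.

For a set $J$ of $\ell$ indices let $E_J=\sum_{p\in J}E_p$. A vector in the range of $V$ has the form $u=\sum_tf_t(S)g_t$ with $\deg f_t<\ell$, and $E_pu=\sum_tf_t(\lambda_p)E_pg_t$. If $E_Ju=0$, then each $f_t$ has $\ell$ zeros, and so $u=0$. Thus $E_JV$ has full column rank, and $V^TE_J$ is onto.

Fix $p$ and vectors $z,z'$ in the range of $E_p$. Since $2\ell\le m-1$, there are disjoint sets $J,J'$ of $\ell$ indices, neither containing $p$. Choose $w\in z+\operatorname{range}E_J$ and $w'\in z'+\operatorname{range}E_{J'}$ with $V^Tw=V^Tw'=0$. As $Z$ preserves the eigenspaces, (3.4) gives $z^TZz'=w^TZw'=0$. Hence $Z=0$. ∎

### 3.3. The distribution of the answers.

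Fix a deterministic algorithm that uses at most $q$ products, and let $n\ge mq$. By orthogonalizing the queries and adding extra ones, we may assume that there are exactly $q$ of them and that they are orthonormal.

Let $\Lambda_\delta$ be diagonal with entries $\delta,1,2,\dots,m-1$, each repeated at least $q$ times. Draw $\alpha$ uniformly from $[1,2]^k$ and, independently, $Q$ from Haar measure on the orthogonal group. Set

$$A_\delta=M_\alpha^{1/2}\,Q\Lambda_\delta Q^T\,M_\alpha^{1/2}. \tag{3.5}$$

Then $N_\alpha A_\delta$ is similar to $\Lambda_\delta$, so $A_\delta\in\mathcal C_m$ for $\delta>0$. We also run the algorithm on the singular matrix $A_0$, extending its rules in any Borel manner if necessary.

Symmetry forces $y_j$ to lie in

$$H_j=\{y:\ v_h^Ty=y_h^Tv_j\ \text{ for }h<j\},$$

an affine space of codimension $j-1$ determined by the earlier answers. A *transcript* is a sequence $\tau=(y_1,\dots,y_i)$ with $y_j\in H_j$ for all $j$. It determines $V_i=[v_1|\dots|v_i]$, $Y_i=[y_1|\dots|y_i]$, and the next query. Let $\nu_i$ be the measure on transcripts obtained by iterating Lebesgue measure on the spaces $H_j$. It depends on neither $\alpha$ nor $\delta$.

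For fixed $\alpha$ and $\delta$, call $Q$ *regular for $V$* if the map $Q\mapsto A_\delta V\in\mathcal Y(V)$, with $V$ held fixed, has a surjective derivative at $Q$. Applying Lemma 3.3 to $Q\Lambda_0Q^T$ and $M_\alpha^{1/2}V$ gives, for $\delta=0$,

$$\operatorname{range}V\text{ is free for }N_\alpha A_0\quad\Longrightarrow\quad Q\text{ is regular for }V. \tag{3.6}$$

Let $F_\tau$ be the set of $Q$ that are regular for $V_i$ and satisfy $A_\delta V_i=Y_i$. This is a manifold, possibly empty, and each of its points produces the transcript $\tau$. It carries the fiber measure $\mu_\tau$ of the coarea formula: in local coordinates $(Y,\xi)$ in which Haar measure is $\rho\,dy_1\cdots dy_i\,d\xi$, the measure $\mu_\tau$ is $\rho\,d\xi$. Write $f_\delta(\alpha,\tau)=\mu_\tau(F_\tau)$.

**LEMMA 3.4.** *Fix $\alpha$ and $i\le q$.*

(a) *For every $\delta$ and every Borel function $g\ge0$,*

$$\mathbb E_Q\big[g(Q)\,\mathbf 1\{Q\text{ is regular for the first $i$ queries}\}\big]=\int\!\!\int_{F_\tau}g\,d\mu_\tau\,d\nu_i(\tau).$$

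(b) *For every $\tau$, $\ \liminf_{\delta\to0}f_\delta(\alpha,\tau)\ge f_0(\alpha,\tau)$.*

(c) *If an orthogonal matrix $R$ fixes the columns of $M_\alpha^{1/2}V_i$ and $M_\alpha^{-1/2}Y_i$, then $Q\mapsto RQ$ preserves $F_\tau$ and $\mu_\tau$.*

*Proof.* Part (a) is trivial for $i=0$. Assume it for $i$. The query $v_{i+1}$ is constant on $F_\tau$. A point $Q$ with transcript $\tau$ is regular for $V_{i+1}$ exactly when it lies in $F_\tau$ and the map $Q\mapsto A_\delta v_{i+1}$ from $F_\tau$ to $H_{i+1}$ has a surjective derivative there. Near such a point we may include $y_{i+1}$ among the coordinates $\xi$. Fubini's theorem and a partition of unity then give

$$\int_{F_\tau}g\,\mathbf 1\{Q\text{ is regular for }V_{i+1}\}\,d\mu_\tau=\int_{H_{i+1}}\int_{F_{(\tau,y)}}g\,d\mu_{(\tau,y)}\,dy .$$

Integrating with respect to $\nu_i$ proves the case $i+1$.

For (b), let $0\le\chi\le1$ be continuous, with compact support in the open set of points that are regular for $V_i$ at $\delta=0$. By the implicit function theorem, $\int\chi\,d\mu_\tau$ is continuous in $\delta$ near zero. It is at most $f_\delta$, and at $\delta=0$ its supremum over $\chi$ is $f_0$.

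For (c), replacing $Q$ by $RQ$ multiplies $A_\delta V_i$ on the left by $M_\alpha^{1/2}RM_\alpha^{-1/2}$. This is a linear map of $\mathcal Y(V_i)$ to itself that fixes $Y_i$. Its determinant is $\pm1$, because the matrices $R$ form a compact group. Haar measure is also preserved, and hence so is $\mu_\tau$. ∎

### 3.4. The main result.

We can now carry out the induction.

**THEOREM 3.5.** *Let $m\ge3$ and $1\le q<L$. Suppose that $n\ge mq$ and that*

$$\operatorname{rank}N_\beta\ge(k+2)q\quad\text{for all }\beta\in\mathbb R^k\setminus\{0\}. \tag{3.7}$$

*Let $b\ne0$ and $\varepsilon>0$. For every randomized algorithm that uses at most $q$ products there is a matrix $A\in\mathcal C_m$ such that, with probability at least $1-\varepsilon$,*

$$\|x-x_*\|_A\ge(1-\varepsilon)\|x_*\|_A .$$

*Proof.* First fix the seed and take $\delta=0$. Let $T=N_\alpha A_0$. We claim that for $i=0,\dots,q$, almost surely $\mathcal V_i$ is free for $T$ and $y_1,\dots,y_i$ are fresh. This is clear for $i=0$. Assume it for some $i<q$.

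By (3.6) and Lemma 3.4(a), the pair $(\alpha,\tau)$ has a density with respect to $d\alpha\,d\nu_i$. For each transcript with fresh answers, the exposed weights form a null set by Lemma 3.1. Hence the true $\alpha$ is almost surely not exposed. If $v_{i+1}\in\mathcal V_i+T\mathcal V_i$, then $\mathcal V_{i+1}$ is free by Lemma 3.2(a).

Now fix $\alpha$ and $\tau$ for which $v_{i+1}\notin\mathcal V_i+T\mathcal V_i$. Put

$$\hat v=M_\alpha^{1/2}v_{i+1},\qquad \hat{\mathcal V}=M_\alpha^{1/2}\mathcal V_i,\qquad \hat{\mathcal U}=\hat{\mathcal V}+\operatorname{range}(M_\alpha^{-1/2}Y_i),$$

so that $\hat v\notin\hat{\mathcal U}$. For $Q\in F_\tau$, let $\hat E_p$ be the spectral projectors of $Q\Lambda_0Q^T$. The subspace $\mathcal X_p=\{z:\hat E_pz\in\hat E_p\hat{\mathcal V}\}$ contains $\hat{\mathcal U}$, and it is proper because $\operatorname{rank}\hat E_p\ge q>i$. Let $R$ be uniformly distributed among the orthogonal matrices that fix $\hat{\mathcal U}$ pointwise. Condition (b) of Lemma 3.2 fails at $RQ$ exactly when $R^T\hat v\in\mathcal X_p$ for some $p$. This has probability zero, since the component of $R^T\hat v$ in $\hat{\mathcal U}^\perp$ is uniform on a sphere of positive radius. By Lemma 3.4(c) and Fubini's theorem, condition (b) holds $\mu_\tau$-almost everywhere. Thus $\mathcal V_{i+1}$ is almost surely free in this case too.

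It follows from (3.6) and Lemma 3.4(a) that the transcript of length $i+1$ has a density with respect to $\nu_{i+1}$. It remains to show that almost every $y\in H_{i+1}$ is fresh. If $y$ is not, then $N_\beta y\in\mathcal W_{i+1}$ for some $\beta\ne0$. For fixed $\beta$, by (3.7), this condition has codimension at least

$$(k+2)(i+1)-(i+1+ki)=i+k+1$$

in $\mathbb R^n$, and so at least $k+1$ in $H_{i+1}$. The union over the $k$ parameters $\beta$ is a null set. This proves the claim.

For $i=q$ the claim gives $\iint f_0\,d\alpha\,d\nu_q=1$. For any $\delta$, Lemma 3.4(a) shows that the law of $(\alpha,\tau)$ dominates $f_\delta\,d\alpha\,d\nu_q$. By Lemma 3.4(b) and dominated convergence,

$$\iint\min(f_\delta,f_0)\,d\alpha\,d\nu_q\to1\qquad(\delta\to0).$$

So the law of the transcript, and with it the law of the output $x$, converges in total variation to its law at $\delta=0$. Since $\|A_\delta\|$ stays bounded, $\|x\|_{A_\delta}$ stays bounded in probability as $\delta\downarrow0$. On the other hand, if $\hat E$ projects onto the null space of $Q\Lambda_0Q^T$, then almost surely

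$$\|x_*\|_{A_\delta}^2=b^TA_\delta^{-1}b\ \ge\ \delta^{-1}\|\hat EM_\alpha^{-1/2}b\|^2\to\infty .$$

Therefore the probability that $\|x\|_{A_\delta}>\varepsilon\|x_*\|_{A_\delta}$ tends to zero.

By dominated convergence the same holds after averaging over the seed. Choose $\delta>0$ so that this probability is below $\varepsilon$, and then fix a pair $(\alpha,Q)$ for which it is below $\varepsilon$. The triangle inequality completes the proof. ∎

MPCG and its truncated versions use $k$ products per iteration. Under the hypotheses of the theorem with $q=L-1$, each of them therefore needs at least $L/k$ iterations to halve the error on some system that PCG, with suitable fixed weights, solves in $m$.

## 4. Moderately conditioned problems.

Theorem 3.5 gives no estimate of $\delta$, so one may suspect that the effect requires extreme ill conditioning. This section shows that it does not. Here the algorithm is deterministic and does not know the preconditioners. Instead, one *query* $v$ returns all of $Av,N_1v,\dots,N_kv$.

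We answer the queries from a hard problem with a continuous spectrum. Afterwards we select weights and move the spectrum onto a few points without changing any answer.

### 4.1. Rounding the spectrum.

Let $\mathcal V\subset\mathcal U$ be Euclidean spaces of finite dimension. A map $S:\mathcal V\to\mathcal U$ is *symmetric* if $\langle Sv,v'\rangle=\langle v,Sv'\rangle$ for $v,v'\in\mathcal V$. Krein's theorem [15] states that a symmetric map of norm at most one extends to a self-adjoint operator on $\mathcal U$ of norm at most one. If $S$ has no approximate eigenvectors, we can also limit the number of eigenvalues, by a dilation of Naimark type.

**LEMMA 4.1.** *Let $S:\mathcal V\to\mathcal U$ be symmetric and let $r>0$. Suppose that $\|Sv\|\le0.9\|v\|$ and $\|(S-\lambda)v\|\ge r\|v\|$ for all $v\in\mathcal V$ and all real $\lambda$. Let $m\ge625/r^2$ be an integer. Then $S$ has a self-adjoint extension, on a space $\mathcal U'\supset\mathcal U$ of dimension at most $m\dim\mathcal U$, with at most $m$ distinct eigenvalues, all in $[-1,1]$.*

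*Proof.* Partition $[-1,1]$ into $m$ equal intervals $I_p$ with midpoints $\lambda_p$. Let $\mathcal T$ be the space of symmetric bilinear forms $G$ on $\mathcal U$ with $G(Sv,v')=G(v,Sv')$ for $v,v'\in\mathcal V$, normed by $\max_{\|u\|=1}|G(u,u)|$. It contains the inner product $G_0$. Let $\mathcal P\subset\mathcal T$ be the convex cone of sums $\sum_{p=1}^mG_p$, where $G_p$ is positive semidefinite and has $(S-\lambda_p)\mathcal V$ in its kernel.

It suffices to show that $G_0\in\mathcal P$. In that case $u\mapsto([u],\dots,[u])$ embeds $\mathcal U$ isometrically in $\bigoplus_p\mathcal U/\ker G_p$, and the operator that multiplies the $p$th summand by $\lambda_p$ extends $S$.

Take any $G\in\mathcal T$ with $\|G-G_0\|\le0.1$. Since $1.1\cdot0.81<0.9$, the map $S$ has norm at most one in the inner product $G$. Let $\tilde S$ be an extension given by Krein's theorem for that inner product, and let $E_p$ be its spectral projector for $I_p$. Let $\Pi_p$ be the $G_0$-orthogonal projector onto $(S-\lambda_p)\mathcal V$, and set

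$$G_p(u,u)=\|E_p(u-\Pi_pu)\|_G^2 .$$

Then $\sum_pG_p\in\mathcal P$. For $\|u\|=1$, write $\Pi_pu=(S-\lambda_p)v_p$, where $\|v_p\|\le1/r$. We get

$$\sum_p\|E_p\Pi_pu\|_G^2=\sum_p\|E_p(\tilde S-\lambda_p)v_p\|_G^2\le\frac{1.1}{mr^2}\le\frac{1.1}{625}.$$

Since $\sum_p\|E_pu\|_G^2=G(u,u)\le1.1$, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_pG_p-G\Big\|\le1.1\left(\frac2{25}+\frac1{625}\right)<0.1. \tag{4.1}$$

If $G_0\notin\mathcal P$, there is a functional $\phi$ on $\mathcal T$ of norm one with $\phi\le\phi(G_0)$ on $\mathcal P$. Choose $G$ with $\|G-G_0\|=0.1$ and $\phi(G)=\phi(G_0)+0.1$. Its distance from $\mathcal P$ is at least $0.1$, contradicting (4.1). ∎

### 4.2. Avoiding approximate eigenvectors.

We use Voiculescu's free semicircular operators [21]. Let $\mathcal F=\bigoplus_{j\ge0}(\mathbb R^k)^{\otimes j}$ be the full Fock space. For $\beta\in\mathbb R^k$ put $\Gamma_\beta u=\beta\otimes u$ and $X_\beta=\Gamma_\beta+\Gamma_\beta^*$. Then $X_\beta$ is linear in $\beta$, $\|X_\beta\|\le2\|\beta\|$, and $\Gamma_\beta^*\Gamma_{\beta'}=(\beta^T\beta')I$.

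**LEMMA 4.2.** *Let $k\ge2$, let $a$ be a positive integer, and let $\mathcal V\subset\mathcal F^d$ be a subspace of dimension at most $a$. Put $P=72a$ and $h=\lceil8P^{2/(k-1)}\log P\rceil$. There is a unit vector $\beta>0$ such that*

$$\Big(\sum_{t=1}^d\|(X_\beta-\mu_t)u_t\|^2\Big)^{1/2}\ge\frac{\|u\|}{2h^2}$$

*for all $u=(u_1,\dots,u_d)\in\mathcal V$ and all real $\mu_1,\dots,\mu_d$.*

*Proof.* Let $\theta=\frac12P^{-1/(k-1)}$. A cap of chordal radius $\theta$ covers at most a fraction $\theta^{k-1}/2=2^{-k}/P$ of the unit sphere, and the positive orthant covers a fraction $2^{-k}$. We can thus pick $P$ positive unit vectors at mutual distance at least $\theta$. Any two of them satisfy $0\le(\beta^T\beta')^h\le e^{-h\theta^2/2}\le1/P$.

Let $B_\beta=(\Gamma_\beta^*)^h$, acting on each component. Since $B_\beta B_{\beta'}^*=(\beta^T\beta')^hI$, Gershgorin's theorem gives $\|\sum_\beta B_\beta^*B_\beta\|\le2$. Summing over an orthonormal basis of $\mathcal V$, we find one of the $P$ vectors for which

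$$\|B_\beta u\|\le\sqrt{2a/P}\,\|u\|=\|u\|/6\qquad(u\in\mathcal V). \tag{4.2}$$

Drop the subscript $\beta$. Let $p$ be the scaled Chebyshev polynomial with $p(z+z^{-1})=z^h+z^{-h}$. On $[-2,2]$ it satisfies $|p|\le2$ and $|p'|\le h^2$. From $(\Gamma^*)^jX=(\Gamma^*)^{j-1}+(\Gamma^*)^{j+1}$ for $j\ge1$ we obtain $Bp(X)=I+B^2$. Hence, for $w\in\mathcal F$,

$$w=B\big(p(X)-p(\mu)\big)w+p(\mu)Bw-B^2w .$$

For $|\mu|\le2$ the spectral theorem gives $\|w\|\le h^2\|(X-\mu)w\|+3\|Bw\|$. The same holds for $|\mu|>2$, since $\|(X-\mu)w\|$ does not decrease as $\mu$ moves away from $[-2,2]$. Apply this to each $u_t$, and use Minkowski's inequality and (4.2). ∎

### 4.3. The construction.

We combine the two lemmas with a resisting oracle built on a tridiagonal matrix, as in [17, 18]. Below, $\kappa$ is the ratio of the extreme eigenvalues.

**THEOREM 4.3.** *There is an absolute constant $C$ with the following property. Let $k,q\ge2$, let $n$ be sufficiently large in terms of $k$ and $q$, and let $b\in\mathbb R^n$ be a unit vector. For every deterministic algorithm making at most $q$ queries there are SPD matrices $A,N_1,\dots,N_k$ such that*

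(a) *$\kappa(N_\alpha A)\le Cq^2$ for every nonzero $\alpha\ge0$;*

(b) *$A\in\mathcal C_m$ with $m\le Ck\,(q\log q)^{8/(k-1)}\log^5q$;*

(c) *the output satisfies $\|x-x_*\|_A\ge\|x_*\|_A/\sqrt2$.*

*Proof.* Let $d=2(q+1)$, and define the symmetric $d\times d$ matrix $\Delta$ by $\xi^T\Delta\xi=\sum_{i<d}(\xi_i-\xi_{i+1})^2+\xi_d^2$. Its eigenvalues lie in $[d^{-2},4]$, and $\Delta^{-1}e_1=(d,d-1,\dots,1)^T$. On $\mathcal H=\mathbb R^d\otimes\mathcal F$ take

$$\hat A=\Delta\otimes I,\qquad \hat N_s=I\otimes(3I+X_{e_s}),\qquad \hat b=e_1\otimes\omega,$$

where $\omega\in\mathcal F$ is a unit vector. The solution $\hat x_*=\hat A^{-1}\hat b$ has squared energy norm $d$. Let $\mathcal H_j=\operatorname{span}\{e_1,\dots,e_j\}\otimes\mathcal F$.

*Answering the queries.* We maintain a linear isometry $\iota$ from a subspace of $\mathbb R^n$ into $\mathcal H$, starting with $\iota b=\hat b$. Given a query $v$, map its component orthogonal to the current domain to a vector of the same length in $\mathcal H_1$ that is orthogonal to the current range. Then enlarge $\iota$ just enough for its range to contain $\hat A\iota v$ and the $\hat N_s\iota v$, and return their preimages. After $j$ queries the range lies in $\mathcal H_{j+1}$.

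Extend $\iota$ to the output in the same way, so that $\iota x\in\mathcal H_{q+1}$. The error $\hat x_*-\iota x$ agrees with $\hat x_*$ in its last $q+1$ blocks, and so

$$\|\hat x_*-\iota x\|_{\hat A}^2\ge q+1=d/2. \tag{4.3}$$

*Choosing the weights.* Let $\mathcal V_0$ be spanned by $\hat x_*$, $\iota x$, and the images of the queries. Divide the eigenvalues of $\Delta$ into $J=O(\log q)$ groups, each lying in an interval $[c_j,2c_j]$ with $d^{-2}\le c_j\le4$. Let $\mathcal V_j$ be the projection of $\mathcal V_0$ onto the $j$th corresponding spectral subspace of $\hat A$, and let $\mathcal V=\bigoplus_{j=1}^J\mathcal V_j\supset\mathcal V_0$.

Apply Lemma 4.2 to $\mathcal V$, in an orthonormal eigenbasis of $\Delta$, with $a=(q+2)J$. Put $\alpha=\sigma\beta$, where $\sigma=1/\|\beta\|_1\in[k^{-1/2},1]$. Then $\hat N_\alpha=I\otimes(3I+\sigma X_\beta)$ has its spectrum in $[1,5]$. Write $\hat M=\hat N_\alpha^{-1}$ and $\hat T=\hat N_\alpha\hat A$.

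*Rounding.* On the $j$th spectral subspace, $\hat T$ is $\hat M$-self-adjoint with spectrum in $[c_j,10c_j]$. Hence $S_j=(\hat T/c_j-5.5I)/5$ has $\hat M$-norm at most $0.9$ there. On the component belonging to an eigenvalue $\eta\ge c_j$ of $\Delta$, the operator $S_j-\lambda$ equals $\frac{\eta\sigma}{5c_j}(X_\beta-\mu)$ for some real $\mu$. Lemma 4.2 therefore gives

$$\|(S_j-\lambda)v\|_{\hat M}\ge r\|v\|_{\hat M}\quad(v\in\mathcal V_j,\ \lambda\in\mathbb R),\qquad r=\frac1{10\sqrt{5k}\,h^2}.$$

Apply Lemma 4.1 to $S_j:\mathcal V_j\to\mathcal V_j+\hat T\mathcal V_j$ in the $\hat M$ inner product, with $m_0=\lceil625/r^2\rceil$ points. Undo the scaling and take the direct sum over $j$. We obtain a self-adjoint extension $T$ of $\hat T|_{\mathcal V}$ on a space $\mathcal U'\supset\mathcal U=\mathcal V+\hat T\mathcal V$ of dimension at most $2am_0$. It has at most $m=Jm_0$ distinct eigenvalues, all in $[\frac12d^{-2},42]$.

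*Returning to $\mathbb R^n$.* Take an $n$-dimensional subspace of $\mathcal H$ containing $\mathcal U$, $\hat M\mathcal U$, and the range of $\iota$. Identify it with $\mathbb R^n$ by extending $\iota$. Let $N_s$ be the compression of $\hat N_s$ to this subspace, so that its spectrum lies in $[1,5]$. For $u\in\mathcal U$ we have $N_\alpha\hat Mu=u$, that is, $M_\alpha u=\hat Mu$. For large $n$ we can therefore embed $\mathcal U'$ isometrically in $\mathbb R^n$ with the $M_\alpha$ inner product, leaving $\mathcal U$ fixed. Extend $T$ to the orthogonal complement as multiplication by one of its eigenvalues, and set $A=M_\alpha T$.

This matrix is SPD, and $Av=\hat M\hat Tv=\hat Av$ for $v\in\mathcal V$. All the answers given are thus correct for $A,N_1,\dots,N_k$. Moreover $x_*=\hat x_*$ and $x-x_*\in\mathcal V$, so (4.3) proves (c). Since $N_\alpha A=T$ and $Jm_0=O(kh^4\log q)$, we have (b). Every convex combination of the $N_s$ lies between $N_\alpha/5$ and $5N_\alpha$, which gives (a). ∎

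For fixed $k\ge10$ the bound in (b) is $o(q)$. For $k=1+\lceil\log q\rceil$ it is $O(\log^6q)$. In the latter case one combination makes PCG terminate in a polylogarithmic number of steps for every right-hand side. Yet the algorithm needs more than $q$ queries to halve the error, which by (a) PCG achieves in $O(q)$ steps with any one of the preconditioners.

## 5. Examples.

We illustrate the hypothesis (3.7) and the size of the bounds.

### 5.1. Block scaling.

Split the unknowns into $k$ groups, and let $N_s$ be the coordinate projector onto group $s$. Then $\mathcal C_m$ consists of the matrices that have at most $m$ distinct eigenvalues once each group is expressed in suitable units. The rank of $N_\beta$, $\beta\neq0$, is at least the size of the smallest group, so Theorem 3.5 applies when the groups are large. With only two groups, not knowing one ratio of units raises the worst-case cost from $m$ products to at least $m^2/8$.

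### 5.2. Alternating directions and low-rank differences.

For the two ADI preconditioners of [5] on a $p\times p$ grid, $N_\beta$ has, up to a scaling of $\beta_2$, the eigenvalues $\beta_1/\lambda_i+\beta_2/\lambda_j$, with $\lambda_1,\dots,\lambda_p$ positive and distinct. At most $p$ of these vanish, so (3.7) holds on fine grids. The theorem holds the preconditioners fixed and lets $A$ vary. It does not cover an additional promise tying $A$ to them, such as $A=M_1+M_2$.

Some rank hypothesis is necessary. If the ranges of all the differences $N_s-N_1$ lie in one space of dimension $r$, then the $m$th Krylov spaces of all combinations lie in a block Krylov space of $N_1A$ with block size $r+1$. In that case $(r+1)m$ products suffice.

### 5.3. The size of the bounds.

Table 5.1 evaluates the formulas for $m=21$.

TABLE 5.1
*Products with $A$ for the class $\mathcal C_{21}$, assuming $n\ge mL$ and (3.7) with $q=L-1$. With known weights, 21 products suffice.*

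| $k$ | 21 MPCG iterations | Necessary, (1.1) | Sufficient, (1.2) |
|---|---|---|---|
| 2 | 42 | 66 | 252 |
| 3 | 63 | 286 | 2,023 |
| 5 | 105 | 3,003 | 65,779 |
| 10 | 210 | 184,756 | 5,912,213 |

## 6. Conclusions.

For a fixed number $k$ of preconditioners whose combinations have large rank, matching $m$ steps of PCG with the best weights costs on the order of $m^k$ products in the worst case. The exponential search space of complete multipreconditioning is larger than this task requires, and the linear search space of MPCG is too small. The space generated by (2.1) has the right size. For deterministic black-box methods, polylogarithmic termination can remain out of reach even when all condition numbers are only quadratic in the number of queries.

These are worst-case statements in exact arithmetic, and they do not conflict with the good performance of MPCG reported in [5]. They show that a general guarantee of recovering the clustering of the best combination at modest cost needs further information about $A$.

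Several questions remain. We have not optimized the exponent in Theorem 4.3, and we do not know whether that theorem extends to randomized algorithms. The cost as a joint function of $m$, $k$, and the condition number is open. It would also be useful to know what changes when the preconditioners are promised to be exact subdomain solves for $A$.
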